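# Limits of Dynamic Group Sparsity for Background Subtraction in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much the dynamic group sparsity prior can improve the recovery of a background. A frame of $n$ pixels on a $d$-dimensional grid is the sum of a background, Gaussian noise, and a foreground covering at most $k\le cn$ pixels in at most $q$ connected groups. We ask for a guarantee that holds for all foregrounds at once, and assume that backgrounds are spread over the frame. Without clustering, the foreground adds order $k/n$ to the optimal error, in units of the noise level. We prove that clustering divides this term by $\sqrt{k/q}$ for $d=1$, by $\log^{1/4}(2+\min\{k/q,n/k\})$ for $d=2$, and by only a constant for $d\ge3$. All three factors are exact up to constants. The estimator that attains them is not computationally efficient. We also show that for $d\ge2$ the error is at least of order $k/(n\log^{7/4}n)$, even for a single group fixed before the noise is drawn.

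## 1. Introduction

Background subtraction can be posed as a sparse recovery problem. In the formulation of Huang, Huang and Metaxas [12], a new frame is
$$y=Ax+f+e,\tag{1}$$
where the columns of $A\in\mathbb R^{n\times t}$ are earlier frames, $x$ is sparse, $f$ is the foreground and $e$ is noise. The foreground is *dynamic group sparse* (DGS): its $k$ pixels form $q$ groups of unknown shape and position. Their measurement bound for such data is $O(k+q\log(n/q))$ in every fixed dimension, and their AdaDGS algorithm performs well on real video. The bound concerns random projections, so it leaves open how much clustering can help in (1).

One line of earlier work studies structured signals under random measurements [2, 11], or structured corruption of such measurements [9]. Another treats $f$ as $k$ unrestricted outliers. For Gaussian noise and a small outlier fraction, these cost order $k/n$ in location estimation; see [5] and, for recent work on adversarial outliers, [16]. The same order appears up to logarithms in sparse regression with Gaussian design [6] and for outliers that are fixed mean shifts [14]. The lower bounds in this line scatter the outliers, so they do not apply directly to a foreground with few groups. Joining scattered pixels of an image into one group is expensive, and only gives a lower bound of order $(k/n)^2$.

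In this paper we find the exact cost of clustered outliers, for Gaussian noise, spread-out backgrounds, $k\le cn$, and guarantees uniform in $f$. It is $k/(n\Gamma)$, where
$$\Gamma=\begin{cases}\sqrt{k/q},&d=1,\\ \log^{1/4}\big(2+\min\{k/q,\;n/k\}\big),&d=2,\\ 1,&d\ge3.\end{cases}\tag{2}$$
Thus one connected object in an image is almost as harmful as $k$ scattered pixels. We know of no earlier minimax rate for connected outliers.

The lower bound couples two Gaussian fields with different means so that they agree outside a few curves. These curves are related to unpredictable paths [3, 10]. The closest statistical work is that of Arias-Castro et al. [1], who used such paths to hide a trail from a test for its presence. Our curves must also imitate a change of the whole background. The planar upper bound uses the square-sum principle of Jones [13]. Similar multiscale geometry underlies the exponent $3/4$ in grid matching [15] and greedy lattice animals [7].

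Section 2 collects definitions and tools. Section 3 states and proves the bounds. Section 4 discusses examples and scope, and Section 5 concludes.

## 2. Theory Review

Let $V=\{0,\dots,N-1\}^d$ be the nearest-neighbor grid, with $n=N^d$, $N\ge2$ and $1\le q\le k\le n$.

**Definition: (DGS foregrounds)** *The set $\mathcal G_{k,q}$ consists of the vectors in $\mathbb R^V$ that vanish outside some set with at most $k$ pixels and at most $q$ connected components.*

The backgrounds form the set $\mathcal B=\{Ax:\|x\|_0\le s\}$, where $1\le s\le t$. The noise is $e\sim N(0,\sigma^2I)$.

**Definition: (optimal errors)** *The uniform error $R$ is the infimum of the numbers $r$ for which some possibly randomized estimator $\hat b$ satisfies, for every $b\in\mathcal B$,*
$$\Pr\big(\|\hat b(b+f+e)-b\|_2\le r\sqrt n\ \text{ for all }f\in\mathcal G_{k,q}\big)\ge 2/3.\tag{3}$$
*The error $R_{\rm fix}\le R$ is defined likewise, with "for all $f$" moved outside the probability.*

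In (3) the foreground may depend on the noise, as in the strong contamination model of robust statistics. We use two conditions on the backgrounds, with a parameter $\kappa\ge1$.

- **(A1)** Some nonzero column $a$ of $A$ has $\|a\|_\infty\le\kappa\|a\|_2/\sqrt n$.
- **(A2)** Every $u\in\mathcal B-\mathcal B$ has at least $n/\kappa$ entries with $|u_i|\ge\|u\|_2/(\kappa\sqrt n)$.

Both hold when $A$ is a single frame with intensities in $[1,\kappa]$. Constants $c,C>0$ depend only on $d$ and $\kappa$ and may change from line to line. In proofs we rescale so that $\sigma=1$.

The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
$$\Pr(e+v\in E)\le \exp(\|v\|_2^2/2)\Pr(e\in E)^{1/2}.\tag{4}$$
We also need a known way of writing a martingale as a difference of Gaussian vectors; compare Eldan [8] and Song [17, Lemma 2.4].

**Lemma 1:** *Let $M$ be the final value of a continuous vector martingale started at $0$, whose quadratic variation matrix satisfies $\Sigma\preceq I/2$ almost surely. Let $\zeta$ be an independent standard Gaussian vector. Then each of $(I/2-\Sigma)^{1/2}\zeta\pm M$ has law $N(0,I/2)$.*

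**Proof:** Integrating out $\zeta$, the characteristic function at $\omega$ is
$$\exp(-\|\omega\|_2^2/4)\;\mathbb E\exp\big(\pm \mathrm i\langle\omega,M\rangle+\omega^\top\Sigma\omega/2\big).$$
The expectation equals $1$, because the exponential is the final value of a bounded local martingale started at $1$. ∎

## 3. Limits of Dynamic Group Sparsity

### 3.1. Dynamic Group Sparse Foregrounds

**Theorem 1:** *Let $k\le cn$ and let $\Gamma$ be given by (2). Under (A1),*
$$R\ge c\sigma\Big(\frac1{\sqrt n}+\frac{k}{n\Gamma}\Big).$$
*Under (A2),*
$$R\le C\sigma\Big(\sqrt{\frac{s\log(\mathrm et/s)}{n}}+\frac{k}{n\Gamma}\Big).$$

**Theorem 2:** *Let $d\ge2$ and assume (A1). For every $q\ge1$,*
$$R_{\rm fix}\ge \frac{c\sigma k}{n\log^{7/4}n}.$$

The proofs measure foregrounds by walks. A *walk* is a sequence in $\mathbb Z^d$ whose consecutive points are equal or adjacent. For an integer $L\ge1$, let $\rho_L(h)$ be the least number of walks of at most $L$ steps that cover the support of $h$. Then $\rho_L$ is subadditive, and $\rho_L(z-z')$ is a metric.

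**Lemma 2:** *Every $f\in\mathcal G_{k,q}$ has $\rho_L(f)\le 2k/L+q$. Conversely, there is $c_0>0$ such that $h\in\mathbb R^V$ and $\rho_L(h)\le c_0k/L$ imply $h\in\mathcal G_{k,q}$ in each of the following cases: (i) $L\ge k/q$; (ii) $L\ge N$; (iii) $d=2$ and $L\ge n/k$.*

**Proof:** For the first claim, traverse a spanning tree of each component and cut the traversal into pieces.

For the converse, let $r=\rho_L(h)\ge1$. Project the walks coordinatewise onto $V$. They cover at most $r(L+1)\le2c_0k$ pixels. In case (i), $r\le q$. In case (ii), join each walk to the origin, adding at most $rdN\le c_0dk$ pixels.

In case (iii), add the first column and every row whose index is a multiple of $\lceil N/\sqrt r\rceil$. Join each walk to one of these rows. This gives a connected set and adds at most $4N\sqrt r\le4\sqrt{c_0}\,k$ pixels. A small $c_0$ suffices in all cases. ∎

### 3.2. Hiding a Background Change

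Let $L=2^J$ with $J\ge1$. Put $g=\sqrt L$ for $d=1$, $g=(J+1)^{1/4}$ for $d=2$, and $g=1$ for $d\ge3$.

For $d\ge2$ we build a random curve in a cube of side $L$. Put $D=d-1$ and write pixels as $(p,z)$, with $0\le p<L$ and $z\in(\mathbb Z/L\mathbb Z)^D$. Let $\psi(u)=\cos(\pi u/2)$ on $[-1,1]$ and $\psi=0$ elsewhere, so that $\sum_{i\in\mathbb Z}\psi(u-i)^2=1$. With $w_j=2^j$ and $\ell_j=g^2w_j^D$, define
$$Y(p)=U+\sum_{j=0}^Jw_j\sum_i\psi(p/\ell_j-i)\,\xi_{j,i}.\tag{5}$$
Here $U$ is uniform on $[0,L]^D$, the $\xi_{j,i}$ are standard Gaussian in $\mathbb R^D$, and all are independent. At each $p$, the level-$j$ term has law $N(0,w_j^2I)$.

Let $\Lambda$ be the $L$-periodization of the tent function $\prod_{i\le D}(1-|z_i|)_+$, and set
$$H(p,z)=\Lambda(z-Y(p)).$$
Then $H\ge0$, $\sum_zH(p,z)=1$ and $\mathbb EH=L^{-D}\mathbf 1$.

**Lemma 3:** *For $d\ge2$ we have $\mathbb E\rho_L(H)\le C$. Moreover, $H-\mathbb EH$ is the final value of a continuous martingale started at $0$, with quadratic variation at most $Cg^2I$ almost surely.*

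**Proof:** *Length.* At each level, at most three bumps change between $p$ and $p+1$, each by at most $C/\ell_j$. Hence
$$\mathbb E|Y(p+1)-Y(p)|^2\le C\sum_{j=0}^J\frac{w_j^2}{\ell_j^2}=Cg^{-4}\sum_{j=0}^Jw_j^{2-2D}\le C.\tag{6}$$
Before reduction modulo $L$, the support in slice $p$ lies on the corners of a unit cube containing $Y(p)$. By (6), a walk of expected length at most $CL$ visits all these corners. Cut it into pieces of at most $L$ steps. Each piece meets at most $2^D$ periodic copies of the cube, so $2^D$ translates of the piece cover its reduction. This proves the first claim.

*A smoothing estimate.* Fix a vector $v$ on the cube, with slices $v_p$. On the torus $(\mathbb R/L\mathbb Z)^D$ put $\tilde v_p(y)=\sum_zv_p(z)\Lambda(z-y)$. Then
$$\langle v,H\rangle=\sum_p\tilde v_p(Y(p)),$$
and Jensen's inequality gives $\|\tilde v_p\|_{L^2}\le\|v_p\|_2$.

Let $m_0(p)=\|\nabla\tilde v_p\|_\infty\le C\|v_p\|_2$. For $j\ge1$, let $m_j(p)$ be the supremum norm of the convolution of $\nabla\tilde v_p$ with $N(0,w_{j-1}^2I)$. Write $\hat v_\omega$ for the Fourier coefficients of $\tilde v_p$, where $\omega\in(2\pi/L)\mathbb Z^D$. By Cauchy–Schwarz and $w_j\le L$,
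$$m_j(p)^2\le\Big(\sum_\omega|\hat v_\omega||\omega|\,\mathrm e^{-w_j^2|\omega|^2/8}\Big)^2\le C\Big(\frac L{w_j}\Big)^D\sum_\omega|\hat v_\omega|^2|\omega|^2\,\mathrm e^{-w_j^2|\omega|^2/8}.$$
The dyadic sum $\sum_jw_j^2|\omega|^2\mathrm e^{-w_j^2|\omega|^2/8}$ is bounded uniformly in $\omega$. Parseval's identity therefore gives
$$\sum_{j=0}^Jw_j^{D+2}m_j(p)^2\le C\|v_p\|_2^2.\tag{7}$$

*The martingale.* Generate each $\xi_{j,i}$ by a Brownian motion run for unit time. Generate $U/L$ by applying the normal distribution function coordinatewise to another such endpoint. Reveal $U$ first, then the levels $J,J-1,\dots,0$ in successive unit time intervals. The martingale is the conditional expectation of $H-\mathbb EH$ given the resulting filtration $\mathcal F_\tau$.

The quantity $\langle v,H\rangle$ is a Lipschitz function of finitely many Brownian increments. By the Clark–Ocone formula, its martingale integrands are the conditional expectations of its partial gradients. While level $j$ is revealed, the integrand for $\xi_{j,i}$ is thus
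$$w_j\sum_p\psi(p/\ell_j-i)\,\mathbb E[\nabla\tilde v_p(Y(p))\mid\mathcal F_\tau].$$
The conditional expectation has norm at most $m_j(p)$. For $j\ge1$ this follows by first integrating out level $j-1$, which has not been revealed.

Each bump covers at most $3\ell_j$ slices. By Cauchy–Schwarz and $\sum_i\psi(\cdot-i)^2=1$, level $j$ contributes quadratic variation at most
$$3\ell_jw_j^2\sum_pm_j(p)^2=3g^2w_j^{D+2}\sum_pm_j(p)^2.$$
Similarly, $U$ contributes at most $CL^2(\sum_pm_J(p))^2\le Cw_J^{D+2}\sum_pm_J(p)^2$. By (7), the total is at most $Cg^2\|v\|_2^2$. Taking $v$ in a countable dense set gives the matrix bound. ∎

The fourth root comes from (6). In the plane all $J+1$ levels contribute equally to the squared slope, while in higher dimensions the sum converges.

**Lemma 4:** *Let $d\ge1$, $L=2^J\le2N$ and $\mu>0$. There is a coupling of $y\sim N(0,I)$ and $y'\sim N(\mu\mathbf 1,I)$ on $V$ with*
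$$\mathbb E\rho_L(y'-y)\le C\mu ng/L.$$

**Proof:** We first work on one cube of side $L$.

Let $d\ge2$ and $\mu_0=c/(gL^D)$. For $0\le\Delta\le\mu_0$, Lemma 3 allows us to apply Lemma 1 to $M=\frac12\Delta L^D(H-\mathbb EH)$. Adding $\Delta\mathbf 1$ to the vector with the plus sign gives
$$u\sim N(0,I/2),\qquad u'\sim N(\Delta\mathbf 1,I/2),\qquad u'-u=\Delta L^DH.$$
For larger $\Delta$, split the shift into $\lceil\Delta/\mu_0\rceil$ equal steps. Chain translates of this coupling, sampling each vector conditionally on the previous one. Then $\mathbb E\rho_L(u'-u)\le C\lceil\Delta/\mu_0\rceil$. For $d=1$, simply take $u'=u+\Delta\mathbf 1$, so that $\rho_L(u'-u)\le1_{\{\Delta>0\}}$.

The other half of the variance removes the ceiling. Couple $v\sim N(0,I/2)$ and $v'\sim N(\mu\mathbf 1,I/2)$ by sharing their components orthogonal to $\mathbf 1$ and maximally coupling their averages. When the averages differ, the first is below $\mu/2$ and the second is above it. So $v'-v=\Delta\mathbf 1$, where
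$$\Delta\ge0,\qquad\mathbb E\Delta=\mu,\qquad\Pr(\Delta>0)\le\mu L^{d/2}.$$

Given $(v,v')$, draw $(u,u')$ as above for this $\Delta$, and put
$$y=v+u,\qquad y'=v+u'=v'+(u'-\Delta\mathbf 1).$$
Conditionally on $(v,v')$, both $u$ and $u'-\Delta\mathbf 1$ have law $N(0,I/2)$. Hence $y$ and $y'$ have the required laws. For $d\ge2$,
$$\mathbb E\rho_L(y'-y)\le C\big(\Pr(\Delta>0)+\mu/\mu_0\big)\le C\mu gL^{d-1}.$$
For $d=1$ the same final bound follows from $\Pr(\Delta>0)\le\mu\sqrt L$.

Finally, cover $V$ by at most $Cn/L^d$ disjoint cubes, couple them independently, and restrict to $V$. ∎

**Proof of the lower bound in Theorem 1:** Let $\lambda=k/q$ for $d=1$, $\lambda=\min\{k/q,n/k\}$ for $d=2$, and $\lambda=N$ for $d\ge3$. In each case $1\le\lambda\le N$. Let $L$ be the power of two in $(\lambda,2\lambda]$, so that $g\le C\Gamma$.

Apply Lemma 4 with $\mu=ck/(n\Gamma)$. For small $c$, Markov's inequality and Lemma 2 give $y'-y\in\mathcal G_{k,q}$ with probability at least $0.9$.

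Scale the column in (A1) so that $\|a\|_\infty=1$. Apply to both $y$ and $y'$ the map
$$y_i\mapsto a_iy_i+\sqrt{1-a_i^2}\,\zeta_i,\tag{8}$$
using the same independent standard Gaussian vector $\zeta$. The laws become $N(0,I)$ and $N(\mu a,I)$, and the support of the difference does not grow.

The frame $y'$ now has two explanations. The first has background $0$, noise $y$ and foreground $y'-y$. The second has background $\mu a$, noise $y'-\mu a$ and no foreground. Suppose an estimator satisfies (3), and use the same random seed for both backgrounds. Since $1/3+1/3+0.1<1$, with positive probability both guarantees hold and $y'-y\in\mathcal G_{k,q}$. Then $\hat b(y')$ is within $r\sqrt n$ of both $0$ and $\mu a$, so $r\ge\mu/(2\kappa)$.

The term $1/\sqrt n$ follows in the same way with no foreground, because $N(0,I)$ and $N(a/(10\sqrt n),I)$ are within total variation $0.1$. ∎

### 3.3. Optimal Background Recovery

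For the upper bound in the plane, we show that every walk is nearly straight at some scale. It then lies in a thin region with a short description, on which the noise cannot have a large sum.

A *window* is a box whose sides have between $L$ and $2L$ pixels, where $L$ is now any positive integer. Let $L_0$ be a large constant.

**Lemma 5:** *Let $d=2$, $L\ge L_0$ and $\beta=(\log L)^{-1/2}$, and let $B$ be a window. For each integer $T\ge L$ and each power of two $\ell\in[L^{1/4},L^{1/2}]$, there is a family $\mathcal W(T,\ell)$ of subsets of $B$ with*
$$\log|\mathcal W(T,\ell)|\le CT/\ell,\qquad |W|\le C\beta T\ell\quad\text{for all }W\in\mathcal W(T,\ell).$$
*For every $T$-step walk starting in $B$, its points in $B$ lie in a member of one of the families $\mathcal W(T,\ell)$.*

**Proof:** Interpolate the walk linearly and extend it by constants to $\gamma:\mathbb R\to\mathbb R^2$. Then $\|\gamma'\|_{L^2}^2\le T$. Let $\delta_{j,i}$ be the maximum deviation of $\gamma$ on $[i2^j,(i+2)2^j]$ from the affine function with the same endpoint values. We first prove the Jones-type estimate
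$$\sum_{j\ge0}\sum_i2^{-j}\delta_{j,i}^2\le CT.\tag{9}$$

Write $\gamma'=\sum_{m\ge1}v_m$, where $v_m$ collects the Haar terms on dyadic intervals of length $2^m$. The primitive of $v_m$ consists of disjoint tents whose squared heights sum to $2^{m-2}\|v_m\|_{L^2}^2$. Consider its deviations at scale $j$.

If $m\le j$, the deviation on an interval is the largest tent height there, and each tent lies in two intervals. If $m>j$, the deviation vanishes unless the midpoint of the interval is a corner of a tent. It is then at most $2^j$ times the jump in slope. In both cases the squared deviations, divided by $2^j$, sum to at most $C2^{-|m-j|}\|v_m\|_{L^2}^2$. The triangle inequality gives
$$\Big(\sum_i2^{-j}\delta_{j,i}^2\Big)^{1/2}\le C\sum_m2^{-|m-j|/2}\|v_m\|_{L^2},$$
and Young's convolution inequality proves (9).

There are at least $c\log L$ admissible scales. So some admissible $\ell=2^j$ satisfies $\sum_i\delta_{j,i}^2\le C\beta^2T\ell$. Put
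$$K=\lceil T/\ell\rceil,\qquad w=\beta\ell\ge1,\qquad m_i=1+\lfloor\delta_{j,i}/w\rfloor\quad(0\le i<K).$$
Cauchy–Schwarz gives $\sum_im_i\le CK$. Also $m_iw\le3\ell$.

Round $\gamma(i\ell)$ to a nearest point $\pi_i\in w\mathbb Z^2$. Then
$$|\pi_{i+2}-2\pi_{i+1}+\pi_i|\le6m_iw.\tag{10}$$
On $[i\ell,(i+2)\ell]$ the walk stays within $2m_iw$ of the segment $[\pi_i,\pi_{i+2}]$, whose length is at most $4\ell$. Let $W$ consist of the pixels of $B$ in these $K$ neighborhoods. Then $|W|\le C\sum_im_iw\ell\le C\beta T\ell$.

Let $\mathcal W(T,\ell)$ contain the empty set and all sets obtained in this way. There are at most $\mathrm e^{CK}$ sequences $(m_i)$ and at most $CL^4$ pairs $(\pi_0,\pi_1)$. By (10), each later point has at most $Cm_i^2\le \mathrm e^{Cm_i}$ choices. Since $K\ge\sqrt L$, the family has at most $\mathrm e^{CK}$ members. ∎

For a window $B$, let $S_B(z)$ be the number $|B|^{-1/2}\sum_{i\in B}z_i$ truncated to $[-1,1]$.

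**Lemma 6:** *In the setting of Lemma 5, there is $F_B:\mathbb R^B\to[-1,1]$ such that*
$$|F_B(z)-F_B(z')|\le C(\log L)^{-1/4}\rho_L(z-z')\quad\text{for all }z,z',$$
*and $\Pr(F_B(e)\ne S_B(e))\le\eta(L)$, where $\eta(L)\to0$ as $L\to\infty$.*

**Proof:** Let $\mathcal A$ be the set of $z$ with $|\sum_{i\in W}z_i|\le C'\sqrt\beta\,T$ for all $T$, $\ell$ and $W\in\mathcal W(T,\ell)$. For a large constant $C'$, the Gaussian tail bound and Lemma 5 give
$$\Pr(e\notin\mathcal A)\le\sum_{T\ge L}\sum_\ell2\mathrm e^{-T/\ell}=:\eta(L)\to0.$$

Let $z,z'\in\mathcal A$ with $\rho_L(z-z')=r\ge1$. The $r$ covering walks all meet $B$, so they can be joined into one walk of $T=7rL$ steps starting in $B$. Thus $z-z'$ is supported in some $W\in\mathcal W(T,\ell)$, and
$$\Big|\sum_{i\in B}(z_i-z_i')\Big|=\Big|\sum_{i\in W}(z_i-z_i')\Big|\le14C'\sqrt\beta\,rL.$$
Since $|B|\ge L^2$, the function $S_B$ is $14C'\sqrt\beta$-Lipschitz on $\mathcal A$ for our metric. Its truncated McShane extension
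$$F_B(z)=\min\Big\{1,\ \inf_{z'\in\mathcal A}\big[S_B(z')+14C'\sqrt\beta\,\rho_L(z-z')\big]\Big\}$$
has the same Lipschitz constant and equals $S_B$ on $\mathcal A$. ∎

**Lemma 7:** *Let $d\ge1$, $k\le cn$, $\mu\ge Ck/(n\Gamma)$, and let $P\subseteq V$ have $|P|\ge n/\kappa$. There is a test between the backgrounds $0$ and $\mu1_P$ that, under either background, is correct for all $f\in\mathcal G_{k,q}$ simultaneously with probability at least $1-\exp(-c\mu^2n)$.*

**Proof:** *Large shifts.* Compare each pixel of $P$ with $\mu/2$ and take a majority vote. A clean pixel votes wrongly with probability $p_0=\Pr(N(0,1)>\mu/2)$, and the foreground changes at most $k$ votes. Chernoff's bound gives failure probability at most
$$\Big(\frac{1-p_0}{p_0}\Big)^k\big(4p_0(1-p_0)\big)^{|P|/2}\le\exp\big(Ck(\mu+\mu^2)-\mu^2|P|/16\big).$$
Here $4p_0(1-p_0)\le \mathrm e^{-\mu^2/8}$, because the left side is the probability that a planar standard Gaussian leaves $[-\mu/2,\mu/2]^2$. This proves the lemma for $\mu\ge C_1k/n$, with a suitable constant $C_1\ge1$. In particular, it settles $d\ge3$.

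*Small shifts.* Let $d\le2$ and $\mu<C_1k/n\le1$. For $d=1$, take $L=\lfloor\min\{k/q,\mu^{-2}\}\rfloor$ and $F_B=S_B$. For $d=2$, take $L=\lfloor\min\{k/q,n/k\}/C_1\rfloor$ and use $F_B$ from Lemma 6. In the plane we may assume $L\ge L_0$, since otherwise $\Gamma$ is bounded and the majority test suffices. In both dimensions,
$$L\le\min\{k/q,N\},\qquad\mu L^{d/2}\le1.$$

Partition $V$ into windows and let $F=\sum_BF_B$. For $0\le\theta\le\mu$,
$$\frac{d}{d\theta}\mathbb EF_B(e+\theta1_P)=\mathbb E\big[F_B(e+\theta1_P)\langle e,1_{P\cap B}\rangle\big].$$
With $S_B$ in place of $F_B$, this derivative equals $|P\cap B|/\sqrt{|B|}$ times the probability that no truncation occurs. That probability is at least $c$, because the normalized sum has variance $1$ and mean in $[0,2]$.

For $d=2$, replacing $S_B$ by $F_B$ changes the derivative by at most $C\eta(L)^{1/4}L$, by (4) and Cauchy–Schwarz. Sum over the at most $n/L^d$ windows and integrate in $\theta$. For large $L_0$ we obtain
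$$\mathbb EF(e+\mu1_P)-\mathbb EF(e)\ge c\mu nL^{-d/2}.\tag{11}$$

A walk of at most $L$ steps meets at most $2^d$ windows. Lemma 2 therefore gives $\sum_B\rho_L(f|_B)\le Ck/L$. So any foreground changes $F$ by at most
$$Ck/L\quad(d=1),\qquad Ck/(L\log^{1/4}L)\quad(d=2).$$
For suitable constants in the statement, this is less than a quarter of the right side of (11). For $d=1$ use $\mu\sqrt L\ge\min\{\mu\Gamma,1\}/\sqrt2$, and for $d=2$ use $\log^{1/4}L\ge c\Gamma$.

Threshold $F$ at the midpoint of the two expectations in (11). An error requires the clean statistic to deviate from its mean by a quarter of the gap. The windows are independent, so Hoeffding's inequality bounds this probability by $\exp(-c\mu^2n)$. ∎

Algorithm 1 turns these tests into an estimator by the method of Le Cam and Birgé [4]. Its constant $K_0$ is a large integer.

**Algorithm 1. *Background recovery by robust tests***

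1. Set $\delta^2=s\log(\mathrm et/s)+k^2/(n\Gamma^2)$. Enumerate a maximal $\delta$-separated subset $\mathcal N$ of $\mathcal B$, and draw $\zeta\sim N(0,I)$.
2. For each pair $b,b'\in\mathcal N$ at distance at least $K_0\delta$:
   - Put $u=b'-b$, $\mu=\|u\|_2/(\kappa\sqrt n)$ and $P=\{i:|u_i|\ge\mu\}$.
   - Put $\theta_i=\mu/u_i$ on $P$ and $\theta_i=0$ elsewhere.
   - Apply Lemma 7 to $z_i=\theta_i(y_i-b_i)+\sqrt{1-\theta_i^2}\,\zeta_i$. The winner is $b$ if the test selects $0$, and $b'$ otherwise.
3. Output the first point of $\mathcal N$ that wins all its tests, or $0$ if there is none.

**Proof of the upper bound in Theorem 1:** Under $b$ or $b'$, the vector $z$ has background $0$ or $\mu1_P$, standard Gaussian noise, and a foreground in $\mathcal G_{k,q}$. By (A2) and the choice of $K_0$, Lemma 7 applies. Each test therefore fails with probability at most $\exp(-c\|b-b'\|_2^2)$.

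Let $b^*$ be the true background and choose $b_0\in\mathcal N$ within $\delta$ of it. A volume argument in each subspace of $\mathcal B$ shows that at most $\binom ts(2r+3)^s$ net points lie within $(r+1)\delta$ of $b_0$. If the background were $b_0$, the probability that $b_0$ loses some test for some $f$ would be at most
$$\sum_{r\ge K_0}\binom ts(2r+3)^s\exp(-cr^2\delta^2)\le\exp(-5\delta^2).$$
By (4), this probability under $b^*$ is at most $\exp(-2\delta^2)<1/3$.

When $b_0$ wins all its tests, any other point that does so lies within $K_0\delta$ of $b_0$. Hence $\|\hat b-b^*\|_2\le(K_0+1)\delta$ for all $f$. ∎

### 3.4. Foregrounds Fixed Before the Noise

The foreground of Section 3.2 depends on the noise. We now remove this dependence at a logarithmic cost, combining an intersection estimate in the style of [3, 1] with the standard method of moment matching.

**Proof of Theorem 2:** Let $L$ be the power of two in $(N,2N]$. We work on a cube of side $L$ containing $V$, and restrict to $V$ at the end.

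*Intersections.* Let $H'$ be an independent copy of $H$, and put $X_p=\sum_zH(p,z)H'(p,z)\in[0,1]$. Let $\mathcal H_p$ be generated by $H'$, $U$, and the $\xi_{j,i}$ whose bumps are nonzero at some slice up to $p$. We claim that for $h\ge1$ and $p+h<L$,
$$\mathbb E[X_{p+h}\mid\mathcal H_p]\le Cg^2/h.$$

This is trivial if $h<2g^2$. Otherwise take the largest $j$ with $2\ell_j\le h$. Since $\ell_J\ge L$, we have $j<J$ and so $w_j^D\ge ch/g^2$. The level-$j$ term of $Y(p+h)$ is independent of $\mathcal H_p$ and of the other levels, and its density on the torus is at most $Cw_j^{-D}$. As a function of $Y(p+h)$, the variable $X_{p+h}$ has integral $1$ over the torus. The claim follows.

Put $\Theta=Cg^2\log L$. Expand $(\sum_pX_p)^r$, order the indices, and condition successively. This gives
$$\mathbb E\langle H,H'\rangle^r\le r!\,\Theta^r.\tag{12}$$

*Moment matching.* For $H$ independent of $e$, the likelihood ratio of $e+uH$ to $e$ is
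$$Z(u)=\mathbb E_H\exp\big(u\langle H,y\rangle-u^2\|H\|_2^2/2\big)=\sum_{r\ge0}u^rZ_r(y).$$
Here $Z_0=1$ and $Z_1=L^{-D}\langle\mathbf 1,y\rangle$. Under the standard Gaussian law, $\mathbb E[Z(u)Z(u')]=\mathbb E\exp(uu'\langle H,H'\rangle)$. Thus (12) gives $\|Z_r\|_{L^2}\le\Theta^{r/2}$.

Let $\alpha=1/(2\sqrt\Theta)$ and $K=\lceil\log_2n\rceil$. Bernstein's inequality states that $|\phi'(0)|\le(K/\alpha)\max_{[-\alpha,\alpha]}|\phi|$ for polynomials $\phi$ of degree at most $K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-\alpha,\alpha]$, of total variation at most $K/\alpha$, with $\int\phi\,d\nu=\phi'(0)$ for these polynomials. Therefore
$$\Big\|\int(Z(u)-1)\,\nu(du)-Z_1\Big\|_{L^1}\le\frac K\alpha2^{-K}.\tag{13}$$

*Two priors.* Let $f_\pm(\theta)$ be the sum of $uH$ over a Poisson process with intensity $\theta\,\nu_\pm\otimes\mathrm{law}(H)$. The two processes are independent of each other and of $e$. Put $\tau=c_1k\alpha/(KL)$ for a small constant $c_1$. For $0\le\theta\le\tau$, let $Q_\theta$ be the law of
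$$e+f_+(\theta)+f_-(\tau-\theta)+(\tau-\theta)L^{-D}\mathbf 1.$$

Differentiate the two Poisson laws and the Gaussian shift in $\theta$. The derivative of $Q_\theta$ is the convolution of a probability measure with a signed measure, whose density with respect to $N(0,I)$ is the function inside the norm in (13). So the total variation distance between $Q_0$ and $Q_\tau$ is at most $\tau K2^{-K}/\alpha\le c_1$.

Lemma 3 gives $\mathbb E\rho_L(f_\pm(\tau))\le Cc_1k/L$. By Markov's inequality and Lemma 2(ii), each foreground, restricted to $V$, lies in $\mathcal G_{k,1}$ with probability at least $0.99$. The laws $Q_\tau$ and $Q_0$ have backgrounds $0$ and $\mu\mathbf 1$, where
$$\mu=\tau L^{-D}\ge\frac{ck}{ng\log^{3/2}n}\ge\frac{ck}{n\log^{7/4}n}.$$

The map (8) changes these backgrounds to $0$ and $\mu a$ and keeps the foregrounds independent of the noise. If $R_{\rm fix}<\mu/(2\kappa)$, an estimator would distinguish the two laws with success probability at least $0.66$ under each. This is impossible for small $c_1$. ∎

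## 4. Examples and Discussion

### 4.1. A Single Object

Let $A$ be one frame with intensities in $[1,\kappa]$, so that only its overall brightness is unknown. The two bounds of Theorem 1 then match. For $k=\lfloor n^\gamma\rfloor$ with fixed $1/2<\gamma<1$ and large $n$, they give the following orders.

| Foreground | $R/\sigma$ |
|---|---|
| Unrestricted ($q=k$), any $d$ | $k/n$ |
| One group, $d=1$ | $1/\sqrt n$ |
| One group, $d=2$ | $k/(n\log^{1/4}n)$ |
| One group, $d\ge3$ | $k/n$ |

A single group therefore does not change the rate for a 1D signal. For volumetric data it costs as much as arbitrary outliers.

### 4.2. Discussion

The lower bounds hold for every algorithm, including AdaDGS with any weights and neighborhoods. They are consistent with the measurement bound of [12], which concerns recovery from random projections. The hard foregrounds are thin, winding and of low contrast. The DGS model admits them, but a prior that also requires thick objects or high contrast could do better.

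Algorithm 1 needs $k,q,s,\sigma$ and $\kappa$, and we claim no efficient implementation. For foregrounds fixed before the noise, Theorem 2 and $R_{\rm fix}\le R$ leave a logarithmic gap in the foreground term, which we have not closed.

## 5. Conclusions

For Gaussian noise, backgrounds satisfying (A1) and (A2), $k\le cn$, and guarantees uniform in the foreground, a DGS foreground contributes exactly order $\sigma k/(n\Gamma)$ to the optimal error. The gain from clustering is a square root in one dimension, a fourth root of a logarithm in images, and a constant in higher dimensions. For $d\ge2$, fixing the foreground before the noise cannot improve on $\sigma k/n$ by more than a power of $\log n$.
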